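\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\MH}{{\mathcal H}}

\title[Extremal polynomials for grid search over the simplex]{Extremal polynomials for grid search over the simplex in a given number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Polynomial optimization over the simplex, regular grid, worst-case error, limited independence}
\subjclass[2020]{90C26, 90C20, 41A17}

\begin{document}

\begin{abstract}
The minimum over the simplex of a form of degree $d$ in $n$ variables can be approximated by its minimum over the points with denominator $r$. De Klerk, Laurent and Sun bounded the relative error in terms of the denominator $m$ of a rational minimizer. We study how far their bounds can be improved, and in particular whether $m$ can be replaced by $n$.
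For square-free forms with $2\le d\le r$, we show that it can if $r\le (n-d)/2-2\sqrt{(d+1)n}$, and that the resulting bound is attained. We construct examples showing that it cannot if $(n+d)/2<r\le n$ and $r\ge 2d$. For fixed $d$ and $r\ge n/4$, we find the worst-case error of square-free forms up to a factor $1+O(n^{-1/2})$.
For quadratic forms we determine the worst-case error exactly, for all $n\ge3$ and all $r$. For general forms we determine the best asymptotic constant in the $O(1/r^2)$ rate up to a factor $(n/(n-1))^2$.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $\MH_{n,d}$ be the space of real forms of degree $d$ in $n$ variables. For $f\in\MH_{n,d}$, let $\underline f$ and $\overline f$ be the minimum and the maximum of $f$ on the standard simplex
\[
\Delta_n:=\Big\{x\in\oR^n_+:\sum_{i=1}^n x_i=1\Big\}.
\]
Computing $\underline f$ is NP-hard already for $d=2$, by the theorem of Motzkin and Straus \cite{MS}. Grid search replaces it by
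\[
f_{\Delta(n,r)}:=\min_{x\in\Delta(n,r)}f(x),\qquad\text{where }\ \Delta(n,r):=\{x\in\Delta_n: rx\in\oN^n\}.
\]
We assume throughout that $f$ is not constant on $\Delta_n$, and we study the relative error
\[
\rho_r(f):=\frac{f_{\Delta(n,r)}-\underline f}{\overline f-\underline f}.
\]

\subsection*{Known approximation results}
Bomze and De Klerk \cite{BK} proved that $\rho_r(f)\le 1/r$ for quadratic $f$. De Klerk, Laurent and Parrilo \cite{KLP} obtained a bound of order $1/r$, independent of $n$, for every fixed degree. By sampling without replacement from an urn that represents a minimizer, De Klerk, Laurent and Sun \cite{KLS} refined these estimates. To state their result, write $r^{\underline d}:=r(r-1)\cdots(r-d+1)$ and
\[
\gamma_d(m,r):=\frac{r^{\underline d}}{r^d}\,\frac{m^d}{m^{\underline d}}.
\]

\begin{theorem}\cite{KLS}\label{thmkls}
Let $f\in\MH_{n,d}$ have a global minimizer in $\Delta(n,m)$, where $m\ge d\ge 2$.
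\begin{itemize}
\item[(i)] If $d=2$, then $\rho_r(f)\le \frac{m-r}{r(m-1)}$ for $r\le m$, and $\rho_r(f)\le \frac m{r^2}$ for all $r$.
\item[(ii)] If $f$ is square-free, then $\rho_r(f)\le 1-\gamma_d(m,r)$ for $r\le m$.
\end{itemize}
\end{theorem}

They also proved a bound of order $m/r^2$ in every fixed degree. De Klerk, Laurent, Sun and Vera \cite{KLSV} then showed that the rate $O(1/r^2)$ does not require a rational minimizer. Their constants depend on the coefficients of $f$, or on the smallest positive coordinate of a minimizer. For rounding to the grid in $\ell_p$-norms, see \cite{BGY}.

For $d=2$ the error is governed by a rounding problem in a Euclidean space. Sharp results on such problems were obtained recently by Tinarrage \cite{Tin} and Pinasco \cite{Pin}. In particular, the approximate Carath\'eodory theorem of \cite{Tin} has the squared constant $\frac{n-r}{r(n-1)}$ for $r\le n/2$, which is the first bound of Theorem \ref{thmkls} with $n$ in place of $m$. Forms of higher degree admit such a Euclidean description only in the limit $r\to\infty$.

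\subsection*{Contribution of this paper}
The denominator $m$ can be arbitrarily large for given $n$, and a rational minimizer need not exist. On the other hand, a point with denominator $m$ lies in a face with at most $m$ vertices, to which $f$ can be restricted. Replacing $m$ by $n$ in Theorem \ref{thmkls} therefore gives a stronger statement. To find out when it is true, and what holds otherwise, we study
\[
R(n,r):=\sup_{f\in\MH_{n,2}}\rho_r(f),\qquad
S_d(n,r):=\sup\{\rho_r(f): f\in\MH_{n,d}\text{ square-free}\}.
\]

Our main result (Theorem \ref{thmsqf}) is that the answer changes near $r=n/2$, whenever $d$ is small compared with $n$. For $2\le d\le r$,
\begin{align*}
S_d(n,r)&=1-\gamma_d(n,r) &&\text{if } r\le \tfrac{n-d}2-2\sqrt{(d+1)n},\\
S_d(n,r)&>1-\gamma_d(n,r) &&\text{if } \tfrac{n+d}2<r\le n \text{ and } r\ge 2d.
\end{align*}
The first line makes no assumption on the minimizers or on the signs of the coefficients. Its proof applies the hypergeometric distribution to a random urn, which is filled by $d$-wise independent rounding. The second line comes from an explicit example.

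Beyond the threshold, the worst case is much larger than $1-\gamma_d(n,r)$ suggests: for fixed $d$ we show that $S_d(n,r)=\binom d2\frac{n}{4r^2}(1+O(n^{-1/2}))$, uniformly in $r\ge n/2$ (Theorem \ref{thmfine}).

For quadratic forms we give a closed formula for $R(n,r)$, with extremal forms, for all $n\ge3$ and $r\ge1$ (Theorem \ref{thmquad}). The new part is the range $r>\lceil n/2\rceil$, in which the Euclidean rounding bound is in general not attained. For arbitrary forms of degree $d$, we show that the supremum of $\limsup_r r^2\rho_r(f)$ is $\frac{n-1}{16}\,d^2\cot^2\frac{\pi}{2d}$, up to a factor $(n/(n-1))^2$ (Theorem \ref{thmgen}).

\subsection*{Notation}
We write $[n]:=\{1,\dots,n\}$, $|z|:=\sum_iz_i$ and $I(n,r):=\{z\in\oN^n:|z|=r\}$. The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and $e:=\sum_ie_i$. Floors and inequalities of vectors are taken entrywise. For $I\subseteq[n]$ we put $x^I:=\prod_{i\in I}x_i$. A polynomial is \emph{square-free} if it is a linear combination of such monomials. The elementary symmetric polynomials are $\sigma_d(x):=\sum_{|I|=d}x^I$. We use Maclaurin's inequality $\sigma_d(x)\le\binom nd(|x|/n)^d$ for $x\in\oR^n_+$, and the inequality $\sigma_d(z)\le\binom{|z|}d$ for $z\in\oN^n$. An integer vector is \emph{balanced} if any two of its entries differ by at most one.

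\subsection*{Rounding in a Euclidean space}
For $n\ge2$ and $0\le s\le n$, set
\[
F(n,s):=\frac{s(n-s)}{n-1},\qquad F_n:=\max_{s\in\{0,\dots,n\}}F(n,s)=\frac{\lfloor n^2/4\rfloor}{n-1}.
\]
For integer $s$ both quantities are nondecreasing in $n$, and $F_n\ge1$. The next lemma is a rounding result of the kind obtained in \cite{Tin,Pin}, and we claim no novelty for it. To keep the paper self-contained, we prove it in Appendix \ref{appround}.

\begin{lemma}\label{lemround}
Let $v_1,\dots,v_n$ $(n\ge2)$ lie in the unit ball of a Euclidean space, and let $p\in[0,1]^n$ be such that $s:=|p|$ is an integer. Then there is $\xi\in\{0,1\}^n$ with $|\xi|=s$ and $\|\sum_i(\xi_i-p_i)v_i\|^2\le F(n,s)$.
\end{lemma}

The link with polynomials is the following.

\begin{lemma}\label{lemmodel}
Let $x^*$ be a global minimizer of $f\in\MH_{n,d}$, with support $J$. There are vectors $v_i$ $(i\in J)$ in a Euclidean space such that $\sum_{i\in J}x_i^*v_i=0$ and, for $x\in\Delta_n$ supported in $J$,
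\[
\frac{f(x)-\underline f}{\overline f-\underline f}=\Big\|\sum_{i\in J}x_iv_i\Big\|^2+O(\|x-x^*\|^3).
\]
If $d=2$, the remainder is zero and $\|v_i\|\le1$.
\end{lemma}

\begin{proof}
Let $U$ be the space of vectors supported in $J$ whose entries sum to zero. On $U$, the gradient of $f$ at $x^*$ vanishes and the Hessian is positive semidefinite. So there is a linear map $V$ with $h^T\nabla^2f(x^*)h=2(\overline f-\underline f)\|Vh\|^2$ for $h\in U$. Take $v_i:=V(e_i-x^*)$ and use Taylor's formula. For the last claim, take $x=e_i$.
\end{proof}

If $|J|=1$, then $\rho_r(f)=0$. Otherwise, apply Lemma \ref{lemround} to the fractional parts of $rx^*_i$ $(i\in J)$, whose sum $s$ is an integer and at most $r$. This gives $z\in I(n,r)$, supported in $J$, with
\begin{equation}\label{eqround}
\|z-rx^*\|_\infty\le1,\qquad \Big\|\sum_{i\in J}z_iv_i\Big\|^2\le F(|J|,s)\max_{i\in J}\|v_i\|^2.
\end{equation}
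For lower bounds we will use that, if $k\in I(n,r-s)$ and $z\in I(n,r)$, then
\begin{equation}\label{eqhole}
\Big\|z-k-\frac sne\Big\|^2=\sum_{i=1}^n(z_i-k_i)^2-\frac{s^2}n\ge\frac{s(n-s)}n,
\end{equation}
because $t^2\ge t$ for every integer $t$.

\subsection*{Optimality conditions}
Twice we will maximize the minimum of finitely many smooth functions of vectors $v_i$, and possibly of further free variables, subject only to $\|v_i\|^2\le1$. In hypograph form this problem satisfies the Mangasarian--Fromovitz constraint qualification: shrink the $v_i$ and lower the auxiliary variable. Hence the Karush--Kuhn--Tucker (KKT) conditions hold at a local maximizer. They provide a probability distribution on the functions attaining the minimum, and numbers $w_i\ge0$ with $w_i=0$ if $\|v_i\|<1$. The expected gradient is $2w_iv_i$ with respect to $v_i$, and zero with respect to the free variables.

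\subsection*{Structure}
Sections \ref{secquad}, \ref{secsqf} and \ref{secgen} deal with quadratic, square-free and general forms, and can be read independently. Section \ref{secconc} describes what is left open. The more technical proofs are in the appendices.

\section{The worst case in standard quadratic optimization}\label{secquad}

Let $n\ge3$, $r\ge4$ and $2\le s\le r$. Write $r-s=qn+j$ with $0\le j<n$, and define
\begin{equation}\label{eqeta}
c:=r-1-2q=q(n-2)+j+s-1,\qquad \eta_s:=\frac{j(n-j)}{c(c-2)},
\end{equation}
with $\eta_s:=0$ if $j=0$. Note that $c>0$, and that $c>2$ if $j\ge1$, since $r\ge4$.

\begin{theorem}\label{thmquad}
Let $n\ge3$ and $r\ge1$.
\begin{itemize}
\item[(i)] If $r\le\lceil n/2\rceil$, then $R(n,r)=\frac{n-r}{r(n-1)}$.
\item[(ii)] If $r>\lceil n/2\rceil$ and $n,r\ge4$, then
\[
R(n,r)=\frac1{r^2}\left(1+\frac{\lfloor (n-2)^2/4\rfloor}{n-1+\eta}\right),\qquad\text{where }\ \eta:=\min\{\eta_{\lfloor n/2\rfloor},\eta_{\lceil n/2\rceil}\}.
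\]
\item[(iii)] In the remaining cases, namely $n=3\le r$ and $(n,r)=(4,3)$, one has $R(n,r)=1/r^2$.
\end{itemize}
\end{theorem}

Thus $r^2R(n,r)\le F_n$ and $r^2R(n,r)\to F_n$ as $r\to\infty$. In case (ii), equality holds if and only if $r$ is congruent to $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ modulo $n$.

We begin with the extremal forms. Call $k\in\oN^n$ \emph{admissible} if $s:=r-|k|$ lies in $[n-1]$ and all the numbers $c_i:=r-1-2k_i$ are positive. For admissible $k$, set
\[
g_k(x):=\sum_{i<j}\Big(\frac1{c_i}+\frac1{c_j}\Big)x_ix_j=\sum_{i=1}^n\frac{x_i(|x|-x_i)}{c_i},\qquad A:=\sum_{i=1}^n\frac1{c_i},\qquad C:=\sum_{i=1}^nc_i,
\]
\[
\alpha_k:=r+\sum_{i=1}^n\frac{k_i(k_i+1)}{c_i},\qquad \beta_k:=\frac14\Big(A-\frac{(n-2)^2}C\Big),\qquad \Psi(k):=r^2-\frac{\alpha_k}{\beta_k}.
\]
Here $\beta_k>0$, because $AC\ge n^2$.

\begin{lemma}\label{lemgk}
Let $k$ be admissible.
\begin{itemize}
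\item[(i)] If $z\in I(n,r)$, then $g_k(z)\le\alpha_k$, with equality when $z-k\in\{0,1\}^n$.
\item[(ii)] If $|x|=1$, then $g_k(x)\le\beta_k$, with equality when $1-2x_i=(n-2)c_i/C$ for all $i$.
\item[(iii)] One has $\displaystyle\Psi(k)=1+\frac{4(s-1)(n-s-1)}{AC-(n-2)^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the identity
\[
z_i(r-z_i)=c_iz_i+k_i(k_i+1)-(z_i-k_i)(z_i-k_i-1),
\]
since a product of consecutive integers is nonnegative. For (ii), write $4g_k(x)=A-\sum_i(1-2x_i)^2/c_i$ and apply the Cauchy--Schwarz inequality, using $\sum_i(1-2x_i)=n-2$. For (iii), the relation $4k_i(k_i+1)=(r-c_i)^2-1$ gives $4\alpha_k=(r^2-1)A+C-2r(n-2)$. Therefore
\[
\Psi(k)=\frac{AC-(r(n-2)-C)^2}{AC-(n-2)^2}.
\]
It remains to note that $r(n-2)-C=n-2s$ and $(n-2)^2-(n-2s)^2=4(s-1)(n-s-1)$.
\end{proof}

\begin{lemma}\label{lemlower}
Let $n\ge3$, $r\ge4$ and $2\le s\le\min\{r,n-1\}$, and let $k\in I(n,r-s)$ be balanced. Then $k$ is admissible and
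\[
r^2\rho_r(-g_k)=\Psi(k)=\Psi_s:=1+\frac{(s-1)(n-s-1)}{n-1+\eta_s}.
\]
\end{lemma}

\begin{proof}
In the notation (\ref{eqeta}), $j$ of the numbers $c_i$ equal $c-2$ and the others equal $c$. So they are positive, and $AC=n^2+4\eta_s$. This gives $\Psi(k)=\Psi_s$. Since $j\le c$, we have $(n-2)c_i\le nc-2j=C$, so the point in Lemma \ref{lemgk}(ii) lies in $\Delta_n$. Hence $f=-g_k$ has $\underline f=-\beta_k$, $\overline f=0$ and $f_{\Delta(n,r)}=-\alpha_k/r^2$.
\end{proof}

\begin{example}
For $n=r=4$ and $k=(1,1,0,0)$, the form $-g_k$ is a positive multiple of
\[
f=-3x_1x_2-2(x_1+x_2)(x_3+x_4)-x_3x_4 .
\]
It has $\underline f=-\frac{13}{16}$, attained at $\frac18(3,3,1,1)$, and $f_{\Delta(4,4)}=-\frac{12}{16}$. So $\rho_4(f)=\frac1{13}$, which is $R(4,4)$ by Theorem \ref{thmquad}. For comparison, (\ref{eqround}) gives the upper bound $\frac1{12}$, and Theorem \ref{thmkls}(i) gives $\frac17$.
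\end{example}

The same forms $g_k$ also certify the upper bound.

\begin{lemma}\label{lemupper}
Let $n\ge3$ and $f\in\MH_{n,2}$. Then $r^2\rho_r(f)\le F_{n-1}$, or $r^2\rho_r(f)\le\Psi(k)$ for some admissible $k$.
\end{lemma}

\begin{proof}
Let $x^*$ be a global minimizer. By (\ref{eqround}) we may assume that it has full support. Put $k:=\lfloor rx^*\rfloor$ and $s:=r-|k|\le n-1$. We may assume $s\ge1$, as otherwise $x^*$ is a grid point. Let
\[
P:=\{x\in\Delta_n:k\le rx\le k+e\},\qquad \mathcal Z:=\{z\in I(n,r):k\le z\le k+e\}.
\]
Consider the compact set of pairs $(v,x)$, where $v_1,\dots,v_n$ lie in the unit ball of $\oR^{n-1}$, $x\in P$ and $\sum_ix_iv_i=0$. Choose a pair that maximizes
\[
\mu:=\min_{z\in\mathcal Z}\Big\|\sum_{i=1}^nz_iv_i\Big\|^2.
\]
The vectors of Lemma \ref{lemmodel} are linearly dependent, so they can be placed in $\oR^{n-1}$. Hence $r^2\rho_r(f)\le\mu$.

If some $rx_i$ is an integer, then Lemma \ref{lemround}, applied to the other $n-1$ coordinates of $rx-k$, gives $\mu\le F_{n-1}$. If the $v_i$ are affinely dependent, we reach this case by moving $x$ along an affine dependence.

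So assume that the $v_i$ are affinely independent and that $k_i<rx_i<k_i+1$ for all $i$. The barycentric coordinates of the origin depend continuously on $v$. Hence $v$ is a local maximizer of $\mu$ subject only to $\|v_i\|\le1$. The KKT conditions give a random $z\in\mathcal Z$, which always attains the minimum, and numbers $w_i\ge 0$ with
\[
\sum_{j=1}^n\oE[z_iz_j]\,v_j=w_iv_i\qquad(i\in[n]).
\]
Taking inner products with $v_i$ and summing gives $\mu=\sum_iw_i$. Moreover, each row of the symmetric matrix $\oE[zz^T]-\operatorname{Diag}(w)$ is a linear dependence among the $v_j$, and is thus a multiple of $x$. So
\begin{equation}\label{eqmom}
\oE[zz^T]=\operatorname{Diag}(w)+\tau\,xx^T
\end{equation}
for some $\tau$. Summing all entries shows that $\tau=r^2-\mu$.

If $k$ is admissible, then Lemma \ref{lemgk} and (\ref{eqmom}) give $\alpha_k=\oE[g_k(z)]=\tau g_k(x)$, because $g_k$ is square-free. As $0<g_k(x)\le\beta_k$, we get $\tau\ge\alpha_k/\beta_k$, that is, $\mu\le\Psi(k)$.

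If $k$ is not admissible, then $2k_i\ge r-1$ for some $i$. We show that $\mu\le1$, which suffices. If $2k_i=r-1$, then
\[
\frac{r^2-1}4=\oE[z_i(r-z_i)]=\tau x_i(1-x_i),
\]
and so $\tau\ge r^2-1$. If $2k_i\ge r$, then $x_i>1/2$. From $x_i\|v_i\|\le1-x_i$ we get $\|v_i\|<1$, and thus $w_i=0$. Row $i$ of (\ref{eqmom}) now gives $\oE[z_i^2]=\tau x_i^2$ and $r\,\oE[z_i]=\tau x_i$. Hence
\[
\mu=r^2-\tau=\frac{r^2\operatorname{Var}(z_i)}{\oE[z_i^2]}\le\frac{r^2/4}{k_i^2}\le1.\qedhere
\]
\end{proof}

It remains to compare the candidates. This is an elementary computation, which we give in Appendix \ref{appcompare}.

\begin{lemma}\label{lemcompare}
Let $n,r\ge4$ and $r>\lceil n/2\rceil$, and put $\Psi^*:=\max\{\Psi_{\lfloor n/2\rfloor},\Psi_{\lceil n/2\rceil}\}$. Then $F_{n-1}\le\Psi^*$, and $\Psi(k)\le\Psi^*$ for every admissible $k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmquad}]
In case (i), relation (\ref{eqround}) gives $r^2\rho_r(f)\le F(n,r)$, since $s\le r\le\lceil n/2\rceil$. The form $\sum_ix_i^2$ attains this value, as noted in \cite{KLS}: it has $\underline f=1/n$, $\overline f=1$ and $f_{\Delta(n,r)}=1/r$.

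Case (ii) follows from Lemmas \ref{lemlower}, \ref{lemupper} and \ref{lemcompare}.

In case (iii), $F_{n-1}=1$ and every admissible $k$ has $s\in\{1,n-1\}$, so that $\Psi(k)=1$. Lemma \ref{lemupper} gives $R(n,r)\le1/r^2$. For $r=3$ this value is attained by $-x_1(x_2+\dots+x_n)$. For $n=3$ and $r\ge4$ it is attained by the form of Lemma \ref{lemlower} with $s=2$.
\end{proof}

\section{The worst case for square-free polynomials}\label{secsqf}

We now locate the range in which the number of variables can take the place of the denominator in Theorem \ref{thmkls}(ii).

\begin{theorem}\label{thmsqf}
Let $2\le d\le r\le n$.
\begin{itemize}
\item[(i)] If $r\le\frac{n-d}2-2\sqrt{(d+1)n}$, then every square-free $f\in\MH_{n,d}$ satisfies
\[
\rho_r(f)\le1-\frac{r^{\underline d}}{r^d}\,\frac{n^d}{n^{\underline d}},
\]
and equality holds for $f=-\sigma_d$.
\item[(ii)] If $r>\frac{n+d}2$ and $r\ge2d$, then this inequality fails for the square-free form
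\[
f=-\sigma_d(x_2,\dots,x_n)-\frac{r-d}{r-2d+1}\,x_1\,\sigma_{d-1}(x_2,\dots,x_n).
\]
\end{itemize}
\end{theorem}

The degree need not be fixed here. For instance, the condition in (i) holds whenever $2\le d\le r\le n/30$.

Part (i) also has a combinatorial meaning. Let $H$ be a $d$-uniform hypergraph on $n$ vertices, and let $\lambda(H):=\max_{x\in\Delta_n}\sum_{I\in H}x^I$ be its Lagrangian. For $r$ as in (i), some blow-up of $H$ on $r$ vertices (empty classes allowed) has at least $\binom rd\lambda(H)/\lambda(K_n^{(d)})$ edges, where $K_n^{(d)}$ is the complete hypergraph.

\medskip
Throughout this section, put
\[
L:=2\sqrt{(d+1)n}.
\]
The plan for (i) is to round a multiple of the minimizer to an urn, and then to draw $r$ balls from it. Independent rounding preserves the expectation of every square-free form, but it may leave fewer than $r$ balls in the urn. Since the bound we want is attained, there is no room for an error term, and this event has to be excluded altogether. Limited independence makes this possible.

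We use the following consequence of hypercontractivity.

\begin{theorem}\cite[Theorem 9.24]{OD}\label{thmod}
Let $P$ be a polynomial of degree at most $d$ that is not constant on $\{-1,1\}^N$, and let $\varepsilon$ be uniform on $\{-1,1\}^N$. Then $\mathbf{Pr}\big[P(\varepsilon)>\oE[P(\varepsilon)]\big]\ge\frac14\exp(-2d)$.
\end{theorem}

The proof of the next lemma combines two known ideas. The first is that $d$-wise independent signs can be confined to a set of large measure, such as the nearly balanced vectors; see Austrin and H\aa stad \cite{AH} and Boppana et al.\ \cite{BHLV}. The second is to round one binary digit at a time, as in \cite{BS,LSV}.

\begin{lemma}\label{lemwise}
For every $p\in[0,1]^n$ there is a random $\xi\in\{0,1\}^n$ such that $\oE[\xi^I]=p^I$ whenever $|I|\le d$, and $|\xi|\ge|p|-L$ with probability one.
\end{lemma}

\begin{proof}
For $N\in[n]$, let $\Omega_N:=\{\varepsilon\in\{-1,1\}^N:\sum_i\varepsilon_i\ge-L\}$. We claim that $\Omega_N$ carries a distribution with $\oE[\varepsilon^I]=0$ for $1\le|I|\le d$. If not, the separation theorem yields a polynomial $P=\sum_{1\le|I|\le d}P_I\varepsilon^I$ that is negative on $\Omega_N$. Under the uniform distribution on the cube $P$ has mean zero. So by Theorem \ref{thmod} the complement of $\Omega_N$ has probability at least $\frac14\exp(-2d)$. By Hoeffding's inequality, that probability is at most $\exp(-L^2/(2N))\le\exp(-2d-2)$. This contradiction proves the claim.

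Suppose now that $2^bp\in\oN^n$. For $\ell=b,b-1,\dots,1$ we do the following. The entries of the current vector are multiples of $2^{-\ell}$. To those that are odd multiples we add $2^{-\ell}\varepsilon_i$, where $\varepsilon$ is drawn afresh from the distribution in the claim. The new entries lie in $[0,1]$ and are multiples of $2^{-\ell+1}$. The step preserves the conditional expectation of every square-free monomial of degree at most $d$, and it lowers the sum of the entries by at most $2^{-\ell}L$. So the final vector $\xi$ has the required properties.

For general $p$, approximate $p$ from above by such vectors and take a convergent subsequence of the distributions on $\{0,1\}^n$.
\end{proof}

For $x\in\Delta_n$ and a real number $M>0$, put $k:=\lfloor Mx\rfloor$ and $p:=Mx-k$. Define
\begin{equation}\label{eqT}
T:=|k|+\zeta_1+\dots+\zeta_n,
\end{equation}
where the $\zeta_i$ are independent Bernoulli variables with means $p_i$. Note that $\oE[T]=M$.

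\begin{lemma}\label{lemurn}
Let $2\le d\le r$, let $f\in\MH_{n,d}$ be square-free with global minimizer $x$, and let $M\ge r+L$. Then $\oE[T^{\underline d}]>0$ and
\[
\rho_r(f)\le\max\{0,1-\theta\},\qquad\text{where }\ \theta:=\frac{r^{\underline d}}{r^d}\,\frac{M^d}{\oE[T^{\underline d}]}.
\]
\end{lemma}

\begin{proof}
Consider an urn with $Z_i$ balls of color $i$, where $|Z|\ge r$. As in \cite{KLS}, draw $r$ balls without replacement and let $Y\in I(n,r)$ count their colors. Then $\oE[Y^I]=Z^Ir^{\underline d}/|Z|^{\underline d}$ for $|I|=d$, and $f(Y)\ge r^df_{\Delta(n,r)}$. Therefore
\begin{equation}\label{eqhyp}
f(Z)\ge|Z|^{\underline d}\,\frac{r^d}{r^{\underline d}}\,f_{\Delta(n,r)}.
\end{equation}

Now take $Z:=k+\xi$, with $\xi$ from Lemma \ref{lemwise}. Then $|Z|\ge M-L\ge r$, so (\ref{eqhyp}) holds with probability one. As functions of $\xi\in\{0,1\}^n$, both $f(Z)$ and $|Z|^{\underline d}$ are square-free polynomials of degree at most $d$. Their expectations are thus the same as under independent rounding:
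\[
\oE[f(Z)]=f(Mx)=M^d\underline f,\qquad \oE[T^{\underline d}]=\oE\big[|Z|^{\underline d}\big]>0 .
\]
Taking expectations in (\ref{eqhyp}) gives $f_{\Delta(n,r)}\le\theta\underline f$, that is, $f_{\Delta(n,r)}-\underline f\le(1-\theta)(-\underline f)$. Finally, $f(e_1)=0$ implies $0\le-\underline f\le\overline f-\underline f$.
\end{proof}

The next lemma says that the barycenter is the worst point $x$, as long as $M$ is at most about $n/2$. This is where the threshold comes from.

\begin{lemma}\label{lemmac}
Let $2\le d\le n$ and $0<M\le\frac{n-d+3}2$. For every $x\in\Delta_n$, the variable (\ref{eqT}) satisfies $\oE[T^{\underline d}]\le n^{\underline d}(M/n)^d$.
\end{lemma}

\begin{proof}
For polynomials in $t$, write $P\preceq Q$ if the coefficient of $t^j$ in $P$ is at most that in $Q$ for all $j\le d$. This relation is preserved under multiplication by $1+t$. Put $B_a(t):=(1+at/n)^n$. We claim that
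\begin{equation}\label{eqstep}
(1+t)B_a\preceq B_{a+1}\qquad\text{for }\ 0\le a\le\tfrac{n-d+1}2.
\end{equation}
The coefficients of $t^0$ and $t^1$ agree. For $2\le j\le d$, the coefficient of $t^j$ on the left is $\binom njn^{-j}$ times
\[
a^j+ja^{j-1}+\frac{j(j-1)}{n-j+1}\,a^{j-1}\le a^j+ja^{j-1}+\binom j2a^{j-2}\le(a+1)^j,
\]
where we used $2a\le n-j+1$. This proves (\ref{eqstep}).

Let $K:=|k|$, so that $|p|=M-K$. We apply Maclaurin's inequality to $p$, and then (\ref{eqstep}) for $a=M-K,\dots,M-1$. This gives
\[
\oE[(1+t)^T]=(1+t)^K\prod_{i=1}^n(1+p_it)\preceq(1+t)^KB_{M-K}\preceq B_M .
\]
Now compare the coefficients of $t^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsqf}]
(i) Take $M:=r+L\le\frac{n-d}2$. Lemma \ref{lemmac} shows that $\theta\ge\gamma_d(n,r)$ in Lemma \ref{lemurn}. Since $\gamma_d(n,r)\le1$, the inequality follows. The form $f=-\sigma_d$ has $\overline f=0$, $\underline f=-\binom ndn^{-d}$ and $f_{\Delta(n,r)}=-\binom rdr^{-d}$, so it gives equality.

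\smallskip
(ii) Put $g:=-f$ and $a:=\frac{r-d}{r-2d+1}>1$. Let $z\in I(n,r)$ and $j:=z_1$. If $j>r-d+1$, then $g(z)=0$. Otherwise
\[
g(z)\le G(j):=\binom{r-j}d+aj\binom{r-j}{d-1}=\binom{r-j}{d-1}\frac{r-d+1+(ad-1)j}d .
\]
On the interval $[0,r-d+1]$, the function $G$ is a product of positive affine functions, and hence log-concave. The choice of $a$ gives $G(1)=G(2)=a\binom rd\frac{r-d+1}r$. So this is the largest value of $G$ at an integer of the interval, and
\begin{equation}\label{eqgridmax}
\max_{x\in\Delta(n,r)}g(x)\le a\,\frac{r-d+1}r\binom rd\frac1{r^d}.
\end{equation}

Next let $y:=\frac{r-d}{r-d+1-d/n}\in(0,1)$ and $x:=(1-\frac{n-1}ny,\frac yn,\dots,\frac yn)\in\Delta_n$. Then
\begin{equation}\label{eqcontmax}
g(x)=\binom nd\frac{y^{d-1}}{n^d}\Big(ad-y\Big(ad-1-\frac{(a-1)d}n\Big)\Big)=a\,y^{d-1}\binom nd\frac1{n^d},
\end{equation}
because $ad-1-\frac{(a-1)d}n=\frac{(d-1)(r-d+1-d/n)}{r-2d+1}$. As $\overline f=0$, relations (\ref{eqgridmax}) and (\ref{eqcontmax}) give
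\[
1-\rho_r(f)\le\gamma_d(n,r)\,\frac{r-d+1}{r}\,y^{-(d-1)}.
\]
The assumption $r>\frac{n+d}2$ is equivalent to $\frac{1-d/n}{r-d}<\frac1{r-d/2}$. Using also the convexity of $t\mapsto\log(1+1/t)$, we obtain
\[
y^{-(d-1)}<\Big(1+\frac1{r-d/2}\Big)^{d-1}\le\prod_{i=1}^{d-1}\Big(1+\frac1{r-i}\Big)=\frac r{r-d+1}.
\]
Hence $\rho_r(f)>1-\gamma_d(n,r)$.
\end{proof}

Lemma \ref{lemurn} remains asymptotically sharp past the threshold. For fixed $d$ and large $n$, the next theorem covers all $r\ge d$ that are not covered by Theorem \ref{thmsqf}(i). Its proof, including the construction of the matching forms, is in Appendix \ref{appfine}.

\begin{theorem}\label{thmfine}
Fix $d\ge2$ and put $s:=\min\{r,\lfloor n/2\rfloor\}$. As $n\to\infty$, uniformly in $r\ge n/4$, one has
\[
S_d(n,r)=\binom d2\frac{s(n-s)}{n\,r^2}\big(1+O(n^{-1/2})\big).
\]
\end{theorem}

\section{The asymptotic constant for general fixed-degree polynomials}\label{secgen}

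In this section $f$ is fixed and $r$ tends to infinity. By \cite{KLSV}, the quantity
\[
K(f):=\limsup_{r\to\infty}r^2\rho_r(f)
\]
is finite, and we ask how large it can be. Set $\kappa_d:=\frac{d^2}4\cot^2\frac\pi{2d}$. Thus $\kappa_2=1$, $\kappa_3=\frac{27}4$ and $\kappa_d\sim d^4/\pi^2$.

\begin{theorem}\label{thmgen}
Let $n,d\ge2$.
\begin{itemize}
\item[(i)] One has $\displaystyle\kappa_d\,\frac{n-1}4\le\sup_{f\in\MH_{n,d}}K(f)\le\kappa_d\,\frac{\lfloor n^2/4\rfloor}{n-1}$. The lower bound holds already for forms with a rational global minimizer.
\item[(ii)] If $d\le n$, the maximum of $K(f)$ over square-free $f\in\MH_{n,d}$ equals $\displaystyle\binom d2\frac{\lfloor n^2/4\rfloor}{n-1}$.
\end{itemize}
\end{theorem}

The number $\kappa_d$ solves a univariate problem, by the classical interpolation argument for the Chebyshev polynomial $T_d$.

\begin{lemma}\label{lemcheb}
Let $\phi(t)=t^2\psi(t)$, where $\psi$ is a polynomial of degree at most $d-2$, and suppose that $0\le\phi\le1$ on $[0,1]$. Then $\psi(0)\le\kappa_d$, and equality holds for some such $\phi$.
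\end{lemma}

\begin{proof}
Put $b:=\cos\frac\pi d$, and define $0<t_2<\dots<t_d=1$ by $b-(1+b)t_j=\cos\frac{j\pi}d$. Lagrange interpolation gives
\[
\psi(0)=\sum_{j=2}^d\frac{\phi(t_j)}{t_j^2}\prod_{i\ne j}\frac{t_i}{t_i-t_j},
\]
and the product has sign $(-1)^j$. So the sum is largest if $\phi(t_j)$ is $1$ for even $j$ and $0$ for odd $j$. These are the values of $\phi_d(t):=\frac12\big(1+T_d(b-(1+b)t)\big)$. This polynomial maps $[0,1]$ into $[0,1]$ and has a double zero at $0$. The differential equation of $T_d$ gives $T_d''(b)=d^2/(1-b^2)$. Hence $\frac12\phi_d''(0)=\frac{d^2}4\cdot\frac{1+b}{1-b}=\kappa_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmgen}]
Let $x^*$, $J$ and $v_i$ be as in Lemma \ref{lemmodel}. By (\ref{eqround}), $K(f)\le F_n\max_{i\in J}\|v_i\|^2$. For $i\in J$, the polynomial
\[
\phi(t):=\frac{f(x^*+t(e_i-x^*))-\underline f}{\overline f-\underline f}=\|v_i\|^2t^2+O(t^3)
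\]
satisfies the assumptions of Lemma \ref{lemcheb}. So $\|v_i\|^2\le\kappa_d$, which gives the upper bound in (i).

For the lower bound, let $\psi$ attain equality in Lemma \ref{lemcheb}. Take an integer $\ell\ge n$ and put $\delta:=\frac1{2\ell}$. Let $f\in\MH_{n,d}$ be the form that agrees on $\Delta_n$ with
\[
\big(\psi(1-x_n)+\delta\big)\sum_{i=1}^{n-1}(x_i-\delta)^2 .
\]
Then $\underline f=0$, and the only minimizer is $x^*=(\delta,\dots,\delta,1-(n-1)\delta)$. In particular, the grid minimizers converge to $x^*$. If $r$ is an odd multiple of $\ell$, every grid point satisfies $(x_i-\delta)^2\ge\frac1{4r^2}$ for all $i$. Hence
\[
K(f)\ge\frac{\psi((n-1)\delta)}{\overline f}\cdot\frac{n-1}4 .
\]
As $\ell\to\infty$, the form $f$ converges uniformly on $\Delta_n$ to $\psi(1-x_n)\sum_{i<n}x_i^2$, which is at most $\psi(1-x_n)(1-x_n)^2\le1$. So $\limsup_\ell\overline f\le1$, and (i) follows.

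Now let $f$ be square-free. The partial derivatives $\partial_if(x^*)$ $(i\in J)$ are all equal, and by Euler's identity their value is $d\underline f$. Since $\partial_i^2f=0$, Euler's identity also gives
\[
(e_i-x^*)^T\nabla^2f(x^*)(e_i-x^*)=-2(d-1)\,\partial_if(x^*)+d(d-1)\underline f=-d(d-1)\underline f .
\]
As $\overline f\ge0$, we get $\|v_i\|^2=\binom d2(-\underline f)/(\overline f-\underline f)\le\binom d2$. This is the upper bound in (ii).

For $f=-\sigma_d$, the only minimizer is $x^*=e/n$, and $\|v_i\|^2=\binom d2$. By symmetry, $\|\sum_ix_iv_i\|^2=\binom d2\frac n{n-1}\|x-x^*\|^2$ on $\Delta_n$. If $r\equiv\lfloor n/2\rfloor\pmod n$, then (\ref{eqhole}) shows that every grid point has $\|x-x^*\|^2\ge\lfloor n^2/4\rfloor/(nr^2)$. The grid minimizers converge to $x^*$, so Lemma \ref{lemmodel} gives $K(f)\ge\binom d2F_n$.
\end{proof}

\section{Concluding remarks}\label{secconc}

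For quadratic forms the threshold is known exactly. If $n\ge4$ and $r\le n$, the bound $\frac{n-r}{r(n-1)}$ holds for all $f\in\MH_{n,2}$ if and only if $r\le n/2+1$. Indeed, the formula in Theorem \ref{thmquad} reduces to this value when $n$ is even and $r=n/2+1$, and Theorem \ref{thmsqf}(ii) applies to all larger $r$.

For $d\ge3$, the two parts of Theorem \ref{thmsqf} leave a window of width $O(\sqrt{dn})$ around $n/2$. We do not know whether the inequality in part (i) holds for all $r\le n/2$. Nor have we determined $S_d(n,r)$ exactly beyond the threshold, or the supremum in Theorem \ref{thmgen}(i), when $d\ge3$.

\appendix

\section{}\label{appround}

We prove Lemma \ref{lemround} by induction on $n$. The cases $s\in\{0,n\}$ are trivial. For $n=2$ and $s=1$, the better choice of $\xi$ gives the norm $\min\{p_1,p_2\}\|v_1-v_2\|\le1$. So let $n\ge3$ and $s\in[n-1]$. We may assume $v_i\in\oR^n$. Put $y_\xi:=\sum_i(\xi_i-p_i)v_i$. By compactness, we may assume that $(v,p)$ maximizes $\mu:=\min_\xi\|y_\xi\|^2$ for the given $n$ and $s$.

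If some $p_i$ is $0$ or $1$, then induction gives $\mu\le\max\{F(n-1,s),F(n-1,s-1)\}\le F(n,s)$. If $v_i=v_j$ for some $i\ne j$, we reach this case by shifting weight between $p_i$ and $p_j$, which does not change any $y_\xi$.

So assume that $0<p_i<1$ for all $i$ and that the $v_i$ are distinct. Then $p$ is locally a free variable in the hyperplane $|p|=s$. The KKT conditions give a random minimizing $\xi$ and numbers $w_i\ge0$ with
\[
\oE[(\xi_i-p_i)y_\xi]=w_iv_i,\qquad \langle\oE[y_\xi],v_i-v_j\rangle=0\qquad(i,j\in[n]).
\]
The first relation implies $\mu=\sum_iw_i$. Fix $i\ne j$ and put $D:=\|v_i-v_j\|^2>0$. If $w_i>0$, then $\|v_i\|=1$, and so $2\langle v_i,v_i-v_j\rangle\ge D$. The same holds with $i$ and $j$ interchanged. Therefore
\[
2\,\oE\big[(\xi_i-\xi_j)\langle y_\xi,v_i-v_j\rangle\big]=2\langle w_iv_i-w_jv_j,v_i-v_j\rangle\ge(w_i+w_j)D .
\]
Exchanging $\xi_i$ and $\xi_j$ turns $y_\xi$ into $y_\xi-(\xi_i-\xi_j)(v_i-v_j)$, and this cannot decrease the norm. Hence
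\[
2(\xi_i-\xi_j)\langle y_\xi,v_i-v_j\rangle\le(\xi_i-\xi_j)^2D .
\]
It follows that $w_i+w_j\le\oE[(\xi_i-\xi_j)^2]$. Summing over all pairs $i<j$ gives $(n-1)\mu\le s(n-s)$. \qed

\section{}\label{appcompare}

We prove Lemma \ref{lemcompare}. Let $k$ be admissible and $s=r-|k|$. If $s\in\{1,n-1\}$, then $\Psi(k)=1\le\Psi^*$. Otherwise $2\le s\le\min\{r,n-2\}$. The number $C$ depends only on $s$, and by convexity $A$ is smallest when $k$ is balanced. So $\Psi(k)\le\Psi_s$ by Lemma \ref{lemgk}(iii).

We show that $\Psi_s$ does not decrease when $s$ moves towards $n/2$. For $n=4$ there is nothing to prove, so let $n\ge5$. Suppose that $s$ and $s+1$ both lie between $2$ and $\min\{r,n-2\}$, and let $q,j,c$ be the numbers in (\ref{eqeta}) for $s+1$. Then $c=r-1$ if $q=0$, and $c\ge n$ if $q\ge1$. In both cases $c\ge\max\{3,n/2\}$. Moreover,
\[
\eta_{s+1}=\frac{j(n-j)}{c(c-2)},\qquad \eta_s=\frac{(j+1)(n-j-1)}{c(c-2)},
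\]
also when $j=n-1$. These differ by at most $\frac{n-1}{c(c-2)}$. So the denominators $n-1+\eta_s$ and $n-1+\eta_{s+1}$ differ by a factor of at most
\[
1+\frac1{c(c-2)}=\Big(1-\frac1{(c-1)^2}\Big)^{-1}\le\Big(1-\frac4{(n-2)^2}\Big)^{-1}.
\]
Now consider the numerator, multiplied by four, which is $(n-2)^2-(n-2s)^2$. If $s$ is at distance at least $1$ from $n/2$, one step towards $n/2$ raises it by at least $4$, to a value of at most $(n-2)^2$. So it grows by a factor of at least $(1-4/(n-2)^2)^{-1}$. This proves $\Psi_s\le\Psi^*$.

Finally, let $s:=\lceil n/2\rceil$. We show that
\[
\Psi_s-1=\frac{\lfloor(n-2)^2/4\rfloor}{n-1+\eta_s}\ \ge\ \frac{\lfloor(n-3)^2/4\rfloor}{n-2}=F_{n-1}-1 .
\]
After clearing denominators, this reads $(s-2)\eta_s\le s$ for $n=2s$, and $(s-2)\eta_s\le s-1$ for $n=2s-1$. Let $j$ and $c$ be the numbers in (\ref{eqeta}) for $s$. The inequality is clear if $s=2$ or $j=0$. Otherwise $c\ge j+s-1\ge3$, so
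\[
\eta_s\le\frac{j(2s-j)}{(j+s-1)(j+s-3)}.
\]
The denominator minus the numerator equals $2j(j-2)+(s-1)(s-3)$. Hence $\eta_s\le1$, unless $(s,j)=(3,1)$, in which case $\eta_s\le5/3$. In both cases $(s-2)\eta_s\le s-1$. \qed

\section{}\label{appfine}

We prove Theorem \ref{thmfine}. Implied constants depend only on $d$, and $n$ is assumed large. Since $r\ge n/4$, the quantity $s(n-s)/n$ is of order $n$.

\medskip\noindent
\emph{Upper bound.} We use Lemma \ref{lemurn} with $M:=r+L$. The variable $W:=T-M$ has mean zero, and Hoeffding's inequality gives $\oE[W^j]=O(n^{j/2})$ for $j\le d$. Since $|p|\le r+L$,
\[
\oE[W^2]=\sum_{i=1}^np_i(1-p_i)\le|p|\Big(1-\frac{|p|}n\Big)\le\frac{s(n-s)}n+L+1 .
\]
For $i<d$ we have $M-i\ge r$. Expanding the product below, and using $n^{3/2}/r^3=O(\sqrt n/r^2)$, we get
\[
\frac{\oE[T^{\underline d}]}{M^{\underline d}}=\oE\Big[\prod_{i=0}^{d-1}\Big(1+\frac W{M-i}\Big)\Big]\le1+\binom d2\frac{s(n-s)}{nr^2}+O\Big(\frac{\sqrt n}{r^2}\Big).
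\]
Moreover,
\[
\frac{r^{\underline d}}{r^d}\,\frac{M^d}{M^{\underline d}}=\prod_{i=0}^{d-1}\Big(1-\frac{iL}{r(M-i)}\Big)=1-O\Big(\frac{\sqrt n}{r^2}\Big).
\]
Hence $1-\theta\le\binom d2\frac{s(n-s)}{nr^2}+O(\sqrt n/r^2)$, as required.

\medskip\noindent
\emph{Lower bound.} Let $k\in I(n,r-s)$ be balanced and put $x^*:=\frac1r(k+\frac sne)$. Then $0<x_i^*\le\frac1n+\frac1r\le\frac5n$. We rescale the variables of $\sigma_d$ so that $x^*$ becomes a critical point on the simplex.

On the compact convex set $\{w\in\Delta_n:w\le2x^*\}$, one has $\sigma_j(w)=1/j!+O(1/n)$ for $0\le j\le d$. With $\sigma_{-1}:=0$, one also has, for $i\ne j$,
\begin{equation}\label{eqder}
\begin{aligned}
\partial_i\sigma_d(w)&=\sigma_{d-1}(w)+O(n^{-1}),\\
\partial_i\partial_j\sigma_d(w)&=\sigma_{d-2}(w)-(w_i+w_j)\sigma_{d-3}(w)+O(n^{-2}).
\end{aligned}
\end{equation}
Map $w$ to the vector $(x_i^*/\partial_i\sigma_d(w))_{i\in[n]}$, normalized to have sum one. The image has entries $x_i^*(1+O(1/n))$, so it lies in the same set. By Brouwer's theorem there is a fixed point $w$. Put $a_i:=w_i/x_i^*=1+O(1/n)$. Then $a_i\,\partial_i\sigma_d(w)$ does not depend on $i$. Our example is the square-free form
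\[
f(x):=-\sigma_d(a_1x_1,\dots,a_nx_n).
\]

Let $x\in\Delta(n,r)$ and $h_i:=a_i(x_i-x_i^*)$, so that $f(x)=-\sigma_d(w+h)$ and $\nabla\sigma_d(w)^Th=0$. By the Cauchy--Schwarz inequality, both $\sum_ih_i=\sum_i(a_i-1)(x_i-x_i^*)$ and $\sum_iw_ih_i$ are $O(\|h\|/\sqrt n)$. The Hessian of $\sigma_d$ has zero diagonal, so (\ref{eqder}) gives
\[
h^T\nabla^2\sigma_d(w)h=-\Big(\frac1{(d-2)!}+O(1/n)\Big)\|h\|^2 .
\]
The polynomial $\sigma_d$ is hyperbolic with respect to every positive vector \cite{Gar}. This means that
\[
\sigma_d(w+th)=\sigma_d(w)\prod_{j=1}^d(1+\lambda_jt)
\]
with real $\lambda_j$. Since $w+th$ is positive for $0\le t<1$, we have $\lambda_j\ge-1$. Comparing the coefficients of $t$ and $t^2$ gives $\sum_j\lambda_j=0$ and
\[
\Lambda^2:=\sum_{j=1}^d\lambda_j^2=-\frac{h^T\nabla^2\sigma_d(w)h}{\sigma_d(w)}\ \ge\ \Lambda_0^2:=d(d-1)\frac{s(n-s)}{nr^2}\big(1-O(1/n)\big).
\]
Here we used (\ref{eqhole}), and $\Lambda_0$ does not depend on $x$. For $-1\le\lambda\le\Lambda$ one has $1+\lambda\le\exp\big(\lambda-\frac{\lambda^2}{2(1+\Lambda)}\big)$. Therefore
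\[
\frac{f(x)}{f(x^*)}\le\exp\Big(-\frac{\Lambda^2}{2(1+\Lambda)}\Big)\le\exp\Big(-\frac{\Lambda_0^2}{2(1+\Lambda_0)}\Big).
\]
Finally, $\overline f=0$, $\underline f\le f(x^*)<0$ and $\Lambda_0=O(n^{-1/2})$. So $\rho_r(f)\ge\frac12\Lambda_0^2\big(1-O(n^{-1/2})\big)$, which is the required lower bound. \qed

\end{document}
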